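# HOW MUCH AVERAGING THE ERGODIC METHOD OVER THE FIXED POINT SET NEEDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iiduka's ergodic method minimizes a differentiable convex function $f$ over the fixed point set of a nonexpansive mapping $T$ by averaging the iterates $x_{k+1}=T(x_k-\lambda_k\nabla f(x_k))$. Suppose that the step sizes are nonincreasing and fixed in advance, $T$ is firmly nonexpansive, $f$ is not below the optimal value on the range of $T$, and the dimension is unrestricted. For every concave modulus of continuity of $\nabla f$ and every $m\le n/4$, we determine, up to absolute constants, the best worst-case objective gap of the mean of the last $m$ of $n$ iterates. For a $\nu$-Hölder gradient, it is of order $n^{-\nu/2}(\log n)^{(1-\nu)/2}$ for the last iterate and $n^{-(1+\nu)/2}$ for the last quarter of the run. For Lipschitz $f$, it is of order $\min\{1,\sqrt n/m\}$, even if $T$ is linear. In that case the last iterate has no uniform rate, in contrast with the projected subgradient method. We also characterize the averaging windows along which the hypotheses of Iiduka's theorem guarantee convergence of the objective values.

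**Key words:** *convex optimization problem, firmly nonexpansive mapping, ergodic algorithm, last iterate, lower bound*

**Mathematics Subject Classification:** *47H09, 47J25, 90C25, 90C60*

## 1 Introduction

Let $H$ be a real Hilbert space, let $f\colon H\to\mathbb R$ be convex and Fréchet differentiable, and let $T\colon H\to H$ be nonexpansive. This paper concerns the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in\mathrm{Fix}(T):=\{x\in H: T(x)=x\}. \tag{1.1}$$

We assume that it has a solution and denote its optimal value by $f^*$. Building on methods of Yamada [21] and Bruck [8], Iiduka [15] proposed the iteration $x_{n+1}=T(x_n-\lambda_n\nabla f(x_n))$, followed by taking the weighted means $z_n^{(k)}$ of $x_k,\dots,x_n$. His Theorem 3.2 states that $z_n^{(n_0)}$ converges weakly to a solution if

$$(\nabla f(x_n))\text{ is bounded},\qquad f(x_n)\ge f^*\quad(n\ge n_0), \tag{1.2}$$

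and the positive step sizes satisfy

$$\lambda_{n+1}\le\lambda_n,\qquad \sum\lambda_n=\infty,\qquad \sum\lambda_n^2<\infty. \tag{1.3}$$

The algorithm forms $z_n^{(k)}$ for every $k\le n$, but the theorem covers only a fixed $k$. We ask how close to $n$ the index $k$ may be. Rotations show that some averaging is needed, but they are excluded by passing to the firmly nonexpansive mapping $(I+T)/2$, which has the same fixed points. The question is therefore of interest for firmly nonexpansive $T$.

When $T$ is a metric projection, averaging matters little. Weak convergence does not require it [1]. For Lipschitz $f$, a bounded constraint set and $\lambda_k=1/\sqrt k$, the last iterate has gap $O(\log n/\sqrt n)$ [19]. In that setting Harvey, Liaw, Plan and Randhawa [14] proved a lower bound of order $\log(n/m)/\sqrt n$ for all convex combinations of the last $m$ iterates. This is the closest predecessor of our result. With other nonincreasing step sizes, the last iterate attains the optimal order $1/\sqrt n$ [22]. The role of the dimension is studied in [6].

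When the iteration involves a monotone operator that is not a subdifferential, the last iterate can have rate $1/\sqrt n$ where the mean has rate $1/n$. This is known for Douglas–Rachford splitting [10] and for the extragradient method [13]. For hierarchical variational inequalities, upper bounds for regularized extragradient and momentum methods are given in [7, 18] and the references there. We know of no matching bounds for the last iterate or the short means of the method in [15].

Our goal is to provide them. Suppose that $T$ is firmly nonexpansive, $f\ge f^*$ on $T(H)$, $\nabla f$ has a concave modulus of continuity $\omega$, and $x_1$ lies within distance $R$ of a solution. For $m\le n/4$ and the best nonincreasing step sizes, we show that the mean of the last $m$ iterates has worst-case gap of exact order

$$\Phi:=R\sqrt\mu\;\omega\Big(\frac{R}{\sqrt{n\mu}}\Big)\min\Big\{1,\frac{\sqrt n}{m}\Big\},\qquad \mu:=1+\max\Big\{0,\log\frac n{m^2}\Big\}. \tag{1.4}$$

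Thus omitting the mean costs a factor of order at least $\sqrt n$ at every level of smoothness. For Lipschitz objectives, no nonincreasing step sizes make the worst-case gap of the last iterate tend to zero.

The lower bounds rest on the following mechanism. The mapping $T$ transports a pulse into a region where $f$ is large, and small steps cannot stop it. If the steps are large, the gradient steps themselves create many orthogonal pulses, which arrive together. Their combined speed is proportional to the step size, so large steps cannot stop them either.

Section 2 collects the tools. Section 3 proves the matching bounds (Theorem 3.2). Section 4 treats a fixed problem and an infinite run (Theorem 4.1).

## 2 Preliminaries

### 2.1 Convexity and Moduli of Continuity

A *modulus* is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is subadditive, and $\omega(r)/r$ is nonincreasing. A mapping $A$ *has modulus* $\omega$ if $\|A(x)-A(y)\|\le\omega(\|x-y\|)$ for all $x,y$. The next lemma is the device behind universal gradient methods [17].

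**Lemma 2.1.** *Let $f$ be convex, let $\nabla f$ have modulus $\omega$, and let $\lambda=s/\omega(s)$ with $s>0$. Then, for all $x,y\in H$,*

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{\|y-x\|^2+s^2}{2\lambda}, \tag{2.1}$$

$$\lambda\langle y-x,\nabla f(y)-\nabla f(x)\rangle\ge\lambda^2\|\nabla f(y)-\nabla f(x)\|^2-s^2. \tag{2.2}$$

*Proof.* Integrating $\lambda\omega(r)\le\max\{s,r\}$ gives (2.1). Put $g:=\nabla f(y)-\nabla f(x)$. Bound $f(y-\lambda g)$ from below by convexity at $x$ and from above by (2.1) at $y$. This yields
$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac\lambda2\|g\|^2-\frac{s^2}{2\lambda}.$$
Adding the inequality with $x$ and $y$ exchanged gives (2.2). □

We write $\xi_+$ for the positive part of a number, or the coordinatewise positive part of a vector.

**Lemma 2.2.** *The function $\Psi(\xi):=\int_0^{\|\xi_+\|}\omega(r)\,dr$ on $\mathbb R^d$ is convex and differentiable. Its gradient is $\Gamma(\xi_+)$, where $\Gamma(\xi):=\omega(\|\xi\|)\xi/\|\xi\|$ and $\Gamma(0):=0$, and it has modulus $3\omega$.*

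*Proof.* The number $\|\xi_+\|$ is the distance from $\xi$ to the nonpositive orthant. Together with $\omega(0)=0$, this gives convexity and the gradient formula. Since $\xi\mapsto\xi_+$ is nonexpansive, it remains to estimate $\Gamma$. Let $a:=\|\xi\|\ge b:=\|\eta\|$, $a>0$, and $\delta:=\|\xi-\eta\|\in[a-b,2a]$. Then
$$\|\Gamma(\xi)-\Gamma(\eta)\|\le\frac{\omega(a)}a\delta+\omega(b)-\frac{\omega(a)}ab\le\frac{\omega(a)}a(\delta+a-b)\le2\omega(\delta/2)+\omega(a-b)\le3\omega(\delta).\qquad\square$$

### 2.2 Firm Nonexpansivity

A mapping $T$ is *firmly nonexpansive* if $\langle(x-Tx)-(y-Ty),Tx-Ty\rangle\ge0$ for all $x,y$; see [4]. Equivalently,
$$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2.$$
As in [12], some of our mappings are prescribed along an orbit and then extended. We use the following refinement of the Kirszbraun–Valentine theorem.

**Lemma 2.3** ([3, Corollary 5]). *Let $(q_i,a_i)$ be a nonempty family in $H\times H$ with $\langle a_i-a_j,q_i-q_j\rangle\ge0$ for all $i,j$. Then there is a firmly nonexpansive $T\colon H\to H$ such that $T(q_i+a_i)=q_i$ for all $i$ and $T(H)$ lies in the closed convex hull of the $q_i$.*

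### 2.3 Two Binomial Estimates

Let $B_t$ be the number of successes in $t$ independent fair trials. Let $U$ be the right shift on $\ell^2(\mathbb Z)$, and put $J:=(I+U)/2$. Then $J$ is firmly nonexpansive and $J^t=\mathbb E\,U^{B_t}$. Such binomial weights are classical in the study of averaged mappings; see [2].

**Lemma 2.4.** *For integers $t\ge1$ and $d\ge\sqrt t$, there are unit vectors $b,u\in\ell^2(\mathbb Z)$ with nonnegative entries such that $\psi_i:=\langle u,J^ib\rangle$ satisfies*
$$0\le\psi_0\le\dots\le\psi_t,\qquad \psi_{i+1}-\psi_i\ge\frac1{20d}\quad(t\le i<t+2d).$$

*Proof.* Put $p:=5d$ and $q:=\lceil t/2\rceil+3d$. Let $b$ be the normalized indicator of $\{1,\dots,p\}$, and let $u:=U^qb$. Since $\langle u,U^jb\rangle=(1-|j-q|/p)_+$,
$$\psi_{i+1}-\psi_i=\frac1{2p}\big[\mathbb P(q-p\le B_i<q)-\mathbb P(q\le B_i<q+p)\big].$$
The reflection $j\mapsto2q-1-j$ maps the first interval onto the second. For $i\le2q-1$, it moves no point of the first interval closer to $i/2$, so the bracket is nonnegative.

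For $t\le i<t+2d$, the variance of $B_i$ is at most $d^2$. By Chebyshev's inequality, $|B_i-i/2|<2d$ with probability at least $3/4$. On this event $q-p\le B_i<q$, so the bracket is at least $1/2$. □

The next lemma is a deterministic relative of last-iterate residual estimates for stochastic fixed point iterations; compare [9, 20].

**Lemma 2.5.** *Let $1\le m\le\min\{\sqrt n,n/4\}$, and let $\mu$ be as in (1.4). Suppose that $x_1,\dots,x_n$ lie in a ball of radius $\rho$ and that, with $v_k:=x_{k+1}-x_k$,*
$$\|x_{k+1}-x_{j+1}\|^2+\tfrac12\|v_k-v_j\|^2\le\|x_k-x_j\|^2+\varepsilon\qquad(1\le j,k<n). \tag{2.3}$$
*Then $\|x_n-x_{n-m}\|^2\le m^2(12\rho^2/n+9\varepsilon\mu)$.*

*Proof.* For a random vector $X$ and an independent copy $X'$, write $\operatorname{Var}X=\frac12\mathbb E\|X-X'\|^2$. Put $W_t:=\operatorname{Var}x_{n-B_t}$ for $0\le t\le n-1$. For $t\le n-2$, put
$$W_t':=\operatorname{Var}x_{n-1-B_t},\qquad Y_t:=\mathbb E\|v_{n-1-B_t}\|^2.$$
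Taking $j$ and $k$ in (2.3) to be independent copies of $n-1-B_t$ gives
$$W_t+\tfrac12\operatorname{Var}v_{n-1-B_t}\le W_t'+\varepsilon/2.$$
Conditioning on the last trial, we obtain
$$W_{t+1}=\tfrac12(W_t+W'_t)+\tfrac14\|\mathbb Ev_{n-1-B_t}\|^2\ge W_t+\tfrac14(Y_t-\varepsilon). \tag{2.4}$$

The Efron–Stein inequality [11], applied coordinatewise, bounds the variance of a function of independent fair bits by one quarter of the sum of the mean squared changes caused by flipping each bit. Hence $W_{t+1}\le(t+1)Y_t/4$. With (2.4), this gives $4W_t/t\le4W_{t+1}/(t+1)+\varepsilon/t$. Since $W_{n-1}\le\rho^2$ and $n\ge4$,
$$4W_t/t\le6\rho^2/n+\varepsilon(1+\log(n/t))\qquad(1\le t\le n-1).$$

Take $p:=\lceil m/4\rceil$ and $t:=2pm-1$. Then $m^2/4\le t<m(m+3)/2<n$. Summing (2.4) yields
$$\sum_{i=0}^{t-1}Y_i\le4W_t+t\varepsilon\le tQ,\qquad Q:=6\rho^2/n+4\varepsilon\mu.$$
On the left, the coefficient of $\|v_{n-1-j}\|^2$ is $\sum_{i<t}\mathbb P(B_i=j)=2\mathbb P(B_t>j)$, which is at least $1$ for $0\le j<pm$. Therefore $\sum_{k=n-pm}^{n-1}\|v_k\|^2\le2pmQ$.

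Split this sum into $p$ blocks of length $m$. The smallest block gives an index $k\in[n-pm,n-m]$ with $\|x_{k+m}-x_k\|^2\le2m^2Q$. Applying (2.3) at most $(p-1)m\le m^2$ times, we get $\|x_n-x_{n-m}\|^2\le m^2(2Q+\varepsilon)$, as required. □

## 3 Matching Bounds for the Means of the Last Iterates

Fix a modulus $\omega$ and $R>0$. An *instance* is a quadruple $(H,f,T,x_1)$ such that

(A1) $f$ is convex and Fréchet differentiable, and $\nabla f$ has modulus $\omega$;

(A2) $T$ is firmly nonexpansive;

(A3) Problem (1.1) has a solution $x^*$ with $\|x_1-x^*\|\le R$;

(A4) $f(T(x))\ge f^*$ for all $x\in H$.

Condition (A4) is a form of the second condition in (1.2) that does not depend on the run. It holds whenever $T$ is a metric projection.

**Algorithm 3.1** (Iiduka [15]).

Step 0. Take $x_1\in H$ and positive step sizes $\lambda_1,\lambda_2,\dots$, and set $n:=1$.

Step 1. Compute
$$x_{n+1}:=T(x_n-\lambda_n\nabla f(x_n)),\qquad z_n^{(k)}:=\frac{\sum_{i=k}^n\lambda_ix_i}{\sum_{i=k}^n\lambda_i}\quad(1\le k\le n).$$
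Increase $n$ by one and repeat.

**Theorem 3.2.** *Let $m,n$ be integers with $1\le m\le n/4$, and let $\Phi$ and $\mu$ be given by (1.4).*

(a) [Upper bound] *Let $s:=R/\sqrt{n\mu}$ and $\lambda_1=\dots=\lambda_n=s/\omega(s)$. Then every instance satisfies*
$$f(z_n^{(n-m+1)})-f^*\le10\,\Phi.$$

(b) [Lower bound] *For all $\lambda_1\ge\dots\ge\lambda_n>0$, there is an instance such that every $z$ in the affine hull of $x_{n-m+1},\dots,x_n$ satisfies*
$$f(z)-f^*\ge10^{-6}\,\Phi.$$

(c) [Linear mappings] *Let $n\ge25$. For all $\lambda_1\ge\dots\ge\lambda_n>0$, there is an instance with $T$ linear and $f\ge0=f(0)$ such that every $z$ in the convex hull of $x_{n-m+1},\dots,x_n$ satisfies*
$$f(z)-f^*\ge10^{-8}R\,\omega(R/\sqrt n)\min\{1,\sqrt n/m\}.$$

*Proof.* Replace $f$, $T$, $x_k$, $\omega$ and $\lambda_k$ by $f(R\,\cdot)$, $T(R\,\cdot)/R$, $x_k/R$, $R\omega(R\,\cdot)$ and $\lambda_k/R^2$. We may thus assume $R=1$. Put $D:=\max\{\sqrt n,m\}$, so that
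$$s=(n\mu)^{-1/2}\le\tfrac12,\qquad\Phi=\frac{\omega(s)}{sD}.$$

(a) Write $\lambda:=s/\omega(s)$, $g_k:=\nabla f(x_k)$, $v_k:=x_{k+1}-x_k$ and $\Delta_k:=\|x_k-x^*\|^2$. Condition (A2), applied to $x_k-\lambda g_k$ and $x^*$, gives
$$2\lambda\langle g_k,x_{k+1}-x^*\rangle\le\Delta_k-\Delta_{k+1}-\|v_k\|^2.$$
By (A4), convexity and (2.1),
$$0\le2\lambda(f(x_{k+1})-f^*)\le\Delta_k-\Delta_{k+1}+s^2. \tag{3.1}$$
In particular, $\Delta_k\le2$ for $k\le n$. We claim that
$$\Delta_{n-m}-\Delta_n\le19m/D. \tag{3.2}$$
This is clear if $m>\sqrt n$, so let $m\le\sqrt n$. By (A2) and (2.2),
$$\|x_{k+1}-x_{j+1}\|^2+\|v_k-v_j+\lambda(g_k-g_j)\|^2+\|\lambda(g_k-g_j)\|^2\le\|x_k-x_j\|^2+2s^2.$$
Hence (2.3) holds with $\varepsilon=2s^2$. Lemma 2.5 with $\rho^2=2$ gives $\|x_n-x_{n-m}\|^2\le42m^2/n$. Since $\Delta_{n-m}-\Delta_n\le2\sqrt2\,\|x_n-x_{n-m}\|$, (3.2) follows.

Averaging (3.1) over $n-m\le k<n$ and using $s^2\le1/D$, we obtain
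$$f(z_n^{(n-m+1)})-f^*\le\frac{19/D+s^2}{2\lambda}\le10\,\Phi.$$

(b) Put $N:=n-2m\ge n/2$, $\lambda:=\lambda_N$ and $\sigma:=\lambda\omega(s)/400$. We first construct an auxiliary system, which is also used in (c). It consists of

- a Hilbert space $H_0$ and a linear firmly nonexpansive mapping $T_0$ on it;
- a convex function $f_0\ge0=f_0(0)$ whose gradient has modulus $\omega/2$;
- a point $y_1$ with $\|y_1\|\le1/2$ and a unit vector $u$;
- a number $\theta\ge0$ and a speed $V$ with

$$V\ge\frac{\max\{1,\sigma/s\}}{120D}=\max\Big\{\frac1{120D},\frac{\lambda\Phi}{48000}\Big\}. \tag{3.3}$$

The system must have the following property. Let $\kappa_k=0$ for $k<N$ and $\kappa_k\in[0,V]$ for $N\le k<n$, and define
$$y_{k+1}:=T_0(y_k-\lambda_k\nabla f_0(y_k)-\kappa_ku). \tag{3.4}$$
Then
$$\langle u,y_k\rangle\le\theta\quad(k\le N),\qquad\langle u,y_k\rangle\ge\theta+\sum_{i=N}^{k-1}(V-\kappa_i)\quad(N\le k\le n). \tag{3.5}$$
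Steps (I)–(III) build the system, and Step (IV) turns it into an instance.

**(I) The system for small steps, $\sigma<s$.**

Take $H_0:=\ell^2(\mathbb Z)$, $T_0:=J$ and $f_0:=0$. Apply Lemma 2.4 with $t=N-1$ and $d=\lceil D\rceil$. Put $y_1:=b/2$, $\theta:=\psi_{N-1}/2$ and $V:=1/(40d)\ge1/(80D)$. Then (3.3) holds. Property (3.5) follows from the lemma and the bound $\|y_k-J^{k-1}y_1\|\le\sum_{i<k}\kappa_i$.

**(II) The system for large steps, $\sigma\ge s$.**

Let $H_0$ be the orthogonal sum of $\mathbb R^N$, with orthonormal basis $e_0,\dots,e_{N-1}$, and $N-1$ copies of $\ell^2(\mathbb Z)$. Let $T_0:=I\oplus J\oplus\dots\oplus J$. In the $j$-th copy, take the vectors $b_j,u_j$ of Lemma 2.4 for $t=N-j$ and
$$d=d_j:=\max\{m,\lceil\sqrt{N-j}\rceil\}.$$
Put
$$S:=\Big(\sum_{j=1}^{N-1}d_j^{-2}\Big)^{1/2},\qquad u:=\sum_{j=1}^{N-1}\frac{u_j}{Sd_j},\qquad V:=\frac{\sigma S}{20},\qquad y_1:=se_0.$$
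Since $N-1\ge n/4$ and the summands below are nonincreasing,
$$S^2\ge\frac14\sum_{t=1}^{N-1}\frac1{\max\{t,m^2\}}\ge\frac1{16}\sum_{t=1}^{n}\frac1{\max\{t,m^2\}}\ge\frac{n\mu}{32D^2}.$$
Indeed, the last sum equals $n/m^2$ if $m^2\ge n$, and is at least $1+\frac12\log(n/m^2)$ otherwise. Thus $S\ge1/(6sD)$, which gives (3.3).

As in the classical examples of [16], the function $f_0$ will reveal one new direction at each step. Here each step overshoots in one coordinate and thereby triggers the next. For $1\le j<N$, put
$$c_j:=e_{j-1}-2e_j-b_j,\qquad\tau_1:=s,\qquad\tau_j:=2\sigma\quad(j\ge2).$$
We have $\lambda_j\ge\lambda$, $\tau_j\ge s$ and $\omega(s/20)\ge\omega(s)/20$. By the intermediate value theorem, there is $\beta_j\in(0,1/20]$ with
$$\lambda_j\beta_j\,\omega(\beta_j\tau_j)=\sigma. \tag{3.6}$$
Define $My:=(\beta_j\langle c_j,y\rangle)_{j=1}^{N-1}$ and $f_0:=\Psi\circ M$. Since $\|\sum\xi_jc_j\|^2\le10\|\xi\|^2$, we have $\|M\|\le\sqrt{10}/20<1/6$. By Lemma 2.2, $\nabla f_0$ has modulus $\omega/2$.

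**(III) Proof of (3.5) for large steps.**

We show by induction that
$$\lambda_k\nabla f_0(y_k)=\sigma c_k\quad(k<N),\qquad\nabla f_0(y_k)=0\quad(N\le k\le n). \tag{3.7}$$
For $k=1$, this follows from (3.6), because $\langle c_1,y_1\rangle=\tau_1$ and $\langle c_j,y_1\rangle=0$ for $j>1$.

Let $k\ge2$, assume (3.7) for smaller indices, and put $k':=\min\{k,N\}$. The component of $y_k$ in $\mathbb R^N$ is
$$(s-\sigma)e_0+\sigma\sum_{j=1}^{k'-2}e_j+2\sigma e_{k'-1}.$$
Its component in the $j$-th copy is $0$ for $j\ge k'$. For $j<k'$, it is $\sigma J^{k-j}b_j+w_{j,k}$, where
$$\|w_{j,k}\|\le\frac1{Sd_j}\sum_{i<k}\kappa_i\le\frac{2mV}{Sd_j}\le\sigma. \tag{3.8}$$
As $\langle b_j,J^{k-j}b_j\rangle\ge0$, we get $\langle c_j,y_k\rangle\le\sigma-2\sigma+\sigma=0$ for $j<k'$. If $k<N$, we also have $\langle c_k,y_k\rangle=\tau_k$ and $\langle c_j,y_k\rangle=0$ for $j>k$. Lemma 2.2 and (3.6) now give (3.7).

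By the first inequality in (3.8), $\langle u,y_k\rangle$ differs by at most $\sum_{i<k}\kappa_i$ from
$$\theta_k:=\sum_{j<\min\{k,N\}}\frac{\sigma}{Sd_j}\langle u_j,J^{k-j}b_j\rangle.$$
Lemma 2.4 gives $0\le\theta_k\le\theta_N$ for $k\le N$. Since $d_j\ge m$, it also gives
$$\theta_{k+1}-\theta_k\ge\sum_{j=1}^{N-1}\frac\sigma{20Sd_j^2}=V\qquad(N\le k<n).$$
Hence (3.5) holds with $\theta:=\theta_N$.

**(IV) Construction of the instance.**

Put $\kappa:=V/4$, and generate $(y_k)$ by (3.4) with $\kappa_k=\kappa$ for $k\ge N$. On $H:=H_0\oplus\mathbb R\oplus\mathbb R$, define
$$f(y,r,h):=f_0(y)+\gamma h,\qquad\gamma:=\frac{\Phi}{10^5mV}.$$
Then (A1) holds, and (3.3) gives $\lambda\gamma m\le1/2$. The intended iterates are
$$x_k:=(y_k,r_k,h_k),\qquad r_k:=\tfrac12-\kappa(k-N)_+,\qquad h_k:=\kappa\min\{(k-N)_+,m\}.$$
By (3.5), the numbers $\pi_k:=\langle u,y_k\rangle+r_k$ satisfy
$$\pi_k\le\theta+\tfrac12\quad(k\le N),\qquad\pi_k\ge\theta+\tfrac12+h_k\quad(k\ge N). \tag{3.9}$$
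For $k<n$, let $q_k$ be the argument of $T_0$ in (3.4), and let $\eta_k:=h_{k+1}-h_k\in\{0,\kappa\}$. Then
$$a_k:=x_k-\lambda_k\nabla f(x_k)-x_{k+1}=(q_k-T_0q_k+\kappa_ku,\ \kappa_k,\ -\eta_k-\lambda_k\gamma).$$

Let $j<k<n$. Since $T_0$ is firmly nonexpansive and $(\lambda_j-\lambda_k)(h_{k+1}-h_{j+1})\ge0$,
$$\langle a_k-a_j,x_{k+1}-x_{j+1}\rangle\ge(\kappa_k-\kappa_j)(\pi_{k+1}-\pi_{j+1})-(\eta_k-\eta_j)(h_{k+1}-h_{j+1}).$$
If $k<N$, the right side vanishes. If $j\ge N$, it is nonnegative because $\kappa_k=\kappa_j$ and $\eta_k\le\eta_j$. If $j<N\le k$, it is at least $\kappa h_{k+1}-\kappa h_{k+1}=0$ by (3.9). Similarly,
$$\langle a_k,x_{k+1}\rangle\ge\kappa_k\pi_{k+1}-(\eta_k+\lambda_k\gamma)h_{k+1}.$$
Here the right side vanishes for $k<N$, and is at least $\kappa/2-\lambda\gamma\kappa m\ge0$ for $k\ge N$.

Lemma 2.3 therefore applies to the pairs $(x_{k+1},a_k)$ together with $(0,0)$. It gives a firmly nonexpansive $T$ with $T(0)=0$ for which Algorithm 3.1 generates $x_1,\dots,x_n$. The range of $T$ lies in $\{h\ge0\}$, where $f\ge0=f(0)$. Thus $x^*=0$ is a solution, $f^*=0$, and (A3) and (A4) hold.

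Every $z$ in the affine hull of $x_{n-m+1},\dots,x_n$ has last coordinate $\kappa m$. Hence
$$f(z)\ge\gamma\kappa m=\frac{\Phi}{4\cdot10^5}.$$

(c) Replace $m$ by $\max\{m,\lceil\sqrt n\rceil\}$, which is at most $n/4$ since $n\ge25$. This can only enlarge the convex hull, and it decreases $\min\{1,\sqrt n/m\}$ by a factor of at most $2$. It therefore suffices to prove the bound $2\cdot10^{-8}\Phi$ when $m\ge\sqrt n$. In that case $\mu=1$, $D=m$ and $\Phi\le\omega(1)$.

Take the auxiliary system from (b). Put $H:=H_0$, $T:=T_0$, $x_1:=y_1$ and
$$f(y):=f_0(y)+\chi(\langle u,y\rangle-\theta),\qquad\chi(r):=\frac12\int_0^{r_+}\min\{\omega(t),V/\lambda\}\,dt.$$
Then $f\ge0=f(0)$, and (A1)–(A4) hold with $x^*=0$. Algorithm 3.1 is the recursion (3.4) with $\kappa_k=\lambda_k\chi'(\langle u,y_k\rangle-\theta)$. By induction and (3.5), $\kappa_k=0$ for $k<N$. For $k\ge N$, we have $0\le\kappa_k\le V/2$ because $\lambda_k\le\lambda$.

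It follows from (3.5) and (3.3) that $\langle u,z\rangle-\theta\ge mV/2\ge1/240$ on the convex hull. For $t\ge1/480$, we have $\omega(t)\ge\Phi/480$, so (3.3) gives $\chi'(t)\ge\Phi/96000$. Therefore
$$f(z)\ge\chi(1/240)\ge\frac{\Phi}{480\cdot96000}\ge2\cdot10^{-8}\Phi.\qquad\square$$

Let $\mathcal E(n,m)$ be the infimum, over nonincreasing positive step sizes, of the supremum of $f(z_n^{(n-m+1)})-f^*$ over all instances. Theorem 3.2 says that $10^{-6}\Phi\le\mathcal E(n,m)\le10\,\Phi$.

**Corollary 3.3.** *Let $n\ge25$ and $1\le m\le n/4$.*

(a) [Hölder gradients] *If $\omega(r)=Lr^\nu$ with $0<\nu\le1$, then, up to absolute constants,*
$$\mathcal E(n,1)\asymp LR^{1+\nu}\frac{(\log n)^{(1-\nu)/2}}{n^{\nu/2}},\qquad\mathcal E(n,\lfloor n/4\rfloor)\asymp\frac{LR^{1+\nu}}{n^{(1+\nu)/2}}.$$

(b) [Lipschitz objectives] *If the modulus condition in (A1) is replaced by $\|\nabla f\|\le G$, then*
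$$10^{-8}GR\min\{1,\sqrt n/m\}\le\mathcal E(n,m)\le3GR\min\{1,\sqrt n/m\}.$$
*The lower bound remains valid if $T$ is required to be linear.*

*Proof.* Part (a) follows by substitution in (1.4).

For the lower bound in (b), use Theorem 3.2(c) with $\omega(r)=G\min\{1,\sqrt n\,r/R\}$. Its instance has $\nabla f(0)=0$, and hence $\|\nabla f\|\le G$.

For the upper bound, take $s=R/\sqrt n$ and the constant step $\lambda=s/(2G)$. Then (2.1) holds because $2Gr\le(r^2+s^2)/(2\lambda)$. Hence (3.1) holds and $\Delta_k\le2R^2$. The gap is at most $\sqrt2GR$ by Lipschitz continuity, and at most $(2R^2/m+s^2)/(2\lambda)\le3GR\sqrt n/m$ by (3.1). □

**Remark 3.4.** Every instance satisfies (1.2) when (1.3) holds. Indeed, (A4) gives $\Delta_{k+1}\le\Delta_k+\lambda_k^2\|\nabla f(x_k)\|^2$ for $k\ge2$, and (A1) gives $\|\nabla f(x_k)\|^2=O(1+\Delta_k)$. Moreover, every finite nonincreasing list of positive step sizes extends to a sequence satisfying (1.3). The lower bounds thus lie within the scope of the theorem in [15].

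**Remark 3.5.** The shift $U$ is the product of the reflections induced by $i\mapsto-i$ and $i\mapsto1-i$. Hence the linear mapping in Theorem 3.2(c) is the Douglas–Rachford operator of two closed subspaces.

**Remark 3.6.** The step sizes may depend on $n$, $m$, $\omega$ and $R$. We claim nothing for adaptive or non-monotone step sizes, or in a fixed finite dimension. The upper bounds concern the objective gap only, and the means need not be feasible. The constants have not been optimized.

## 4 Averaging Windows for a Fixed Problem

The instances above depend on $n$. We now fix the problem and ask for which windows the values of the means must converge.

**Theorem 4.1.** *Let $(\lambda_n)$ satisfy (1.3), and let $1\le k_n\le n$. Put $\Lambda_n:=\sum_{i=k_n}^n\lambda_i$ and $z_n:=z_n^{(k_n)}$.*

(a) [Sufficiency] *If $\liminf\Lambda_n>0$, then $f(z_n)\to f^*$ for every solvable problem (1.1) and every run satisfying (1.2). Here $T$ need only be nonexpansive.*

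(b) [Necessity] *If $\liminf\Lambda_n=0$, there is an instance with $\omega(r)=r$ and $R=1$ whose run satisfies (1.2) and*
$$\limsup_{n\to\infty} f(z_n)\ge f^*+\tfrac18.$$

*Proof.* (a) Let $G$ bound $\|\nabla f(x_i)\|$, let $x^*$ be a solution, and put $\Delta_i:=\|x_i-x^*\|^2$. Then
$$2\lambda_i(f(x_i)-f^*)\le\Delta_i-\Delta_{i+1}+G^2\lambda_i^2.$$
By (1.2), $(x_i)$ is bounded and $\sum\lambda_i|f(x_i)-f^*|<\infty$. Every subsequence of indices has a further subsequence along which either $k_n\to\infty$, or $k_n$ is constant and $\Lambda_n\to\infty$. Consequently,
$$\frac1{\Lambda_n}\Big(\lambda_{k_n}+\sum_{i\ge k_n}\big(\lambda_i^2+\lambda_i|f(x_i)-f^*|\big)\Big)\to0. \tag{4.1}$$
Convexity gives $\limsup f(z_n)\le f^*$.

For the reverse inequality we adapt Step (I) of the proof in [15]. Nonexpansivity and boundedness give a constant $K$, independent of $i$ and $n$, with
$$\lambda_{i+1}\|x_{i+1}-Tz_n\|^2\le\lambda_i\|x_i-z_n\|^2+K\lambda_i^2.$$
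Summing over $k_n\le i\le n$ and using $\sum_{i=k_n}^n\lambda_i(x_i-z_n)=0$, we get
$$\Lambda_n\|z_n-Tz_n\|^2\le\lambda_{k_n}\|x_{k_n}-Tz_n\|^2+K\sum_{i\ge k_n}\lambda_i^2.$$
By (4.1), $z_n-Tz_n\to0$. The demiclosedness principle [4] shows that all weak cluster points of $(z_n)$ lie in $\mathrm{Fix}(T)$. Weak lower semicontinuity gives $\liminf f(z_n)\ge f^*$.

(b) We use the Gaussian curve construction of Bauschke and Tung [5], with a mesh adapted to the windows. Let $\varphi(t)$, $t\ge0$, be unit vectors in $H:=L^2(\mathbb R)$ with $\langle\varphi(t),\varphi(t')\rangle=e^{-(t-t')^2}$. Translates of a suitable Gaussian have this property.

**(I) The mesh.**

Along a subsequence we have $\Lambda_n\to0$, and hence $k_n\to\infty$. For indices $n_j$ from this subsequence, put
$$p_j:=k_{n_j},\qquad m_j:=n_j-p_j+1,\qquad a_j:=\lceil2^{j+4}\sqrt{p_j}\rceil,\qquad b_j:=a_j+4m_j.$$
Let $K_j$ be the set of integers in $[p_j-4a_j,p_j+4b_j)$. Choose the $n_j$ successively so that $K_1,K_2,\dots$ are disjoint sets of positive integers in increasing order, $a_{j+1}\ge b_j$, and
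$$\sum_{k\in K_j}\lambda_k\le8a_j\lambda_{p_j-4a_j}+16\Lambda_{n_j}\le\frac{2^{-j}}{20}. \tag{4.2}$$
This is possible because (1.3) implies $\sqrt k\,\lambda_k\to0$.

Set $c_k:=a_1$ for $k<p_1$, $c_k:=b_j$ for $p_j\le k<p_j+4b_j$, and $c_k:=a_{j+1}$ for $p_j+4b_j\le k<p_{j+1}$. Then $(c_k)$ is nondecreasing and $8k\le3c_k^2$. Define
$$d_k:=(8k+c_k^2)^{-1/2}\in\Big[\frac1{2c_k},\frac1{c_k}\Big].$$
Since $p_j\ge4a_j$,
$$\sum_kd_k^2\le\sum_j\Big(\frac{p_j}{a_j^2}+\frac4{b_j}\Big)\le2\sum_j\frac{p_j}{a_j^2}<\frac1{100}.$$

**(II) The mapping.**

Put $t_k:=\sum_{i<k}d_i$ and $w_k:=\exp(-\sum_{i<k}d_i^2)\,\varphi(t_k)$. Direct computation, as in [5], gives $\langle w_k-w_{k+1},w_{k+1}\rangle=0$. For $i<k$ and $\delta:=t_{k+1}-t_{i+1}$, it also gives
$$\langle(w_k-w_{k+1})-(w_i-w_{i+1}),w_{k+1}-w_{i+1}\rangle=\langle w_{k+1},w_{i+1}\rangle(2-e^{\xi}-e^{-\zeta}),$$
where $\xi:=2\delta d_k$ and $\zeta:=2\delta d_i$.

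From $d_l^{-2}-d_{l-1}^{-2}\ge8$ we get $1/d_l-1/d_{l-1}\ge4d_l$. Summing over $i<l\le k$ yields $1/\xi-1/\zeta\ge2$. Therefore $\xi<1$ and
$$e^\xi+e^{-\zeta}\le\frac1{1-\xi}+\frac1{1+\zeta}\le2.$$
Lemma 2.3 provides a firmly nonexpansive $T$ with $T(0)=0$ and $T(w_k)=w_{k+1}$ for all $k$.

**(III) The objective function.**

Put $\varphi_j:=\varphi(t_{p_j})$. If $k\notin K_j$, then $|t_k-t_{p_j}|\ge2$, so $\langle w_k,\varphi_j\rangle\le e^{-4}$. If $p_j\le k\le n_j$, then $t_k-t_{p_j}\le m_j/b_j\le1/4$, so $\langle w_k,\varphi_j\rangle\ge0.9$.

Define
$$C:=\{x:\langle x,\varphi_j\rangle\le\tfrac14\text{ for all }j\},\qquad f(x):=\tfrac12\operatorname{dist}(x,C)^2,\qquad x_1:=w_1.$$
Then $\nabla f=I-P_C$ is nonexpansive and $f\ge0=f(0)$, so (A1)–(A4) hold. We claim that
$$\|x_k-w_k\|\le2\sum_{i<k,\ i\in\bigcup_jK_j}\lambda_i\le\frac1{10}.$$
The second inequality follows from (4.2). If the first holds at $k$, then $\|\nabla f(x_k)\|\le\|x_k\|\le2$. If also $k\notin\bigcup_jK_j$, then $x_k\in C$ and $\nabla f(x_k)=0$. Nonexpansivity of $T$ gives the claim at $k+1$.

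In particular, (1.2) holds. Finally, $\langle z_{n_j},\varphi_j\rangle\ge0.8$, so $\operatorname{dist}(z_{n_j},C)\ge1/2$ and $f(z_{n_j})\ge1/8$ for every $j$. □

**Remark 4.2.** Taking $k_n=n$ shows that, for every step-size sequence admitted in [15], $f(x_n)$ can fail to converge to $f^*$, even when $T$ is firmly nonexpansive and $\nabla f$ is Lipschitz continuous. For $\lambda_n=1/n$, convergence of $f(z_n^{(k_n)})$ to $f^*$ is guaranteed exactly when $\limsup k_n/n<1$.

## References

[1] Ya.I. Alber, A.N. Iusem and M.V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, *Math. Program.* 81 (1998) 23–35.

[2] J.B. Baillon and R.E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Dekker, New York, 1996, pp. 51–81.

[3] H.H. Bauschke, Fenchel duality, Fitzpatrick functions and the extension of firmly nonexpansive mappings, *Proc. Amer. Math. Soc.* 135 (2007) 135–139.

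[4] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] H.H. Bauschke and T.T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491.

[6] G. Beretta, T. Cesari, R. Colomboni and A. Paudice, A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980.

[7] R.I. Boţ, E. Chenchene, E.R. Csetnek and D.A. Hulett, Fast diagonal methods for hierarchical variational inequalities, arXiv:2612.45819.

[8] R.E. Bruck, Jr., On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space, *J. Math. Anal. Appl.* 61 (1977) 159–164.

[9] D. Cortild, C. Cartis and J. Peypouquet, Stochastic Krasnoselskii–Mann iterations: convergence without uniformly bounded variance, arXiv:2604.22581.

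[10] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, in *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016, pp. 115–163.

[11] B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.* 9 (1981) 586–596.

[12] A. Genel and J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.* 22 (1975) 81–86.

[13] N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, in *Proc. COLT*, 2020.

[14] N.J.A. Harvey, C. Liaw, Y. Plan and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, in *Proc. COLT*, 2019; arXiv:1812.05217.

[15] H. Iiduka, On an ergodic method for a convex optimization problem over the fixed point set, *Pacific J. Optim.* 6 (2010) 187–199.

[16] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

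[17] Yu. Nesterov, Universal gradient methods for convex optimization problems, *Math. Program.* 152 (2015) 381–404.

[18] S. Samadi and F. Yousefian, Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities, arXiv:2307.12511.

[19] O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, in *Proc. ICML*, 2013.

[20] R. Tamizholi, S. Chandak and R. Singh, Optimal last-iterate bounds for nonexpansive stochastic approximation, arXiv:2611.13846.

[21] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms for Feasibility and Optimization and Their Applications*, Elsevier, 2001, pp. 473–504.

[22] M. Zamani and F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134.
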